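# The Discretization Error of Matrix Scaling

Claude

*Autonomous unpublished manuscript*

**Abstract**

A nonnegative $m\times n$ matrix can be scaled to prescribed integer row and column sums either exactly, or with its entries rounded to integers, as in biproportional elections. We ask how the difference between the two results is distributed when the prescribed sums are multiplied by $k=1,2,3,\dots$

For almost every scalable matrix with a connected pattern of positive entries, the difference is equidistributed in a translate of the Voronoi cell of a lattice of integer flows. This yields a formula for the seat bias. Our main result is a sharp inequality for this limit distribution: the moment generating function of each centered entry is at most that of $U_0+p(U_1+\dots+U_{g-1})$. Here the $U_i$ are independent and uniform in $[-\frac12,\frac12]$, $g\ge1$ is the number of independent cycles of the pattern, and $p$ is the probability that the entry belongs to a weighted random spanning tree.

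For $n\times n$ matrices and standard rounding, the limit distribution has a mean absolute error of less than one per entry, and all but an expected $O(n^{5/3})$ entries are the integer nearest to their exact value. In contrast, the supremum of the error of a single entry is $(n-1)^2/2$.

## 1 Introduction

**Real and Integer Matrix Scaling.** Let $A=(a_{ij})$ be a nonnegative $m\times n$ matrix, and let $r=(r_i)$ and $s=(s_j)$ be positive integer vectors with a common total $h$. The *real solution* of the scaling problem is the matrix $F$ with

$$f_{ij}=a_{ij}\lambda_i\mu_j,\qquad \sum_{j}f_{ij}=r_i,\qquad \sum_i f_{ij}=s_j, \tag{1}$$

for positive multipliers $\lambda_i,\mu_j$. We assume that it exists. It is then unique.

Fix a number $0<q\le1$. An *integer solution* is an integer matrix $X$ with the same row and column sums, with $x_{ij}=0$ where $a_{ij}=0$, and with

$$a_{ij}\lambda_i'\mu_j'-q\;\le\; x_{ij}\;\le\; a_{ij}\lambda'_i\mu'_j+1-q \tag{2}$$

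for some positive $\lambda'_i,\mu'_j$. The value $q=1$ means rounding down, and $q=\frac12$ is *standard rounding*. An integer solution exists [3, 6], and Rote and Zachariasen [13] showed how to find it as a minimum-cost flow. In an election, $a_{ij}$ counts the votes for party $i$ in district $j$, $x_{ij}$ is the number of seats, and $f_{ij}$ is called the *fair share*.

The bipartite graph $G=(V,E)$ has $N=m+n$ vertices $R_i$ and $S_j$, and an arc $e=(R_i,S_j)$ whenever $a_{ij}>0$. We index matrix entries by arcs. Since components can be treated separately, we assume that $G$ is connected. Its number of independent cycles is

$$g:=|E|-N+1\le(m-1)(n-1).$$

We assume $g\ge 1$, for otherwise $X=F$.

**The Discretization Error.** The algorithm of [13] approaches the real solution through integer problems of increasing resolution. Let $X_k$ be any integer solution for the sums $kr$ and $ks$. The corresponding real solution is $kF$, and the *discretization error* is

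$$Y_k:=X_k-kF.$$

What does the sequence $Y_1,Y_2,\dots$ look like? If the entries were rounded separately, each would carry one rounding error. But the row and column sums couple the entries, and a single entry may have to absorb the rounding errors of almost all others. We want to know how large this effect typically is, and whether it favors some entries systematically.

**Previous Results.** For the rounding of *vectors*, the corresponding question goes back to Pólya, see [14]. Janson [8, Theorem 3.7] gave a complete answer. If $n$ parties have rationally independent vote shares and the house size runs through $1,2,3,\dots$, then the seat excess of a party with share $p$ has the limit distribution

$$(q-\tfrac12)(np-1)+U_0+p\,(U_1+\dots+U_{n-2}). \tag{3}$$

Here and below, the $U_i$ are independent and uniform in $[-\frac12,\frac12]$.

For matrices, the fair share serves as a benchmark in empirical work [11]. Mathieu and Verdugo [12] asked how far $X$ can be from $F$. They showed that the $\ell_1$ distance is unbounded over all instances, and that a constant fraction of the rows can violate the rounded fair share. Upper bounds in terms of the dimension belong to the proximity theory of separable convex optimization [7]. We know of no limit distribution, bias formula, or variance bound for matrices.

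The polytope that will describe the error has been studied for other reasons. It is the Voronoi cell of the lattice of integer flows [2]. Its decomposition according to spanning trees is due to An, Baker, Kuperberg, and Shokrieh [1] for the associated torus, and to de Jong and Shokrieh [4] for the cell itself. The latter authors used it to compute the mean squared norm of a point in the cell.

**Our Contribution.** We regard $G$ as an electrical network with conductances $f_e$. Let $T$ be a random spanning tree of $G$, chosen with probability $w(T)$ proportional to $\prod_{e\in T}f_e$, and let

$$p_e:=\Pr(e\in T),\qquad\text{so that}\qquad \sum_{e\in E}p_e=N-1 .$$

We first determine the exact worst case: no entry is off by more than $\max(q,1-q)\cdot g$ (Theorem 1 in Section 2).

We then show that, for almost every $A$, the sequence $Y_k$ is equidistributed in a translate of the Voronoi cell (Theorem 2 in Section 3). The same holds along the powers of two. Standard rounding is therefore asymptotically unbiased, and for other $q$, the bias is obtained from one system of linear equations.

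Our main result is that the vector formula (3) is extremal for all matrices, with $p_e$ in the role of the vote share. In the limit distribution, the moment generating function of the centered error of entry $e$ is at most that of $U_0+p_e(U_1+\dots+U_{g-1})$, and this is sharp (Theorem 3 in Section 4). The proof rests on an integral inequality for metric graphs.

Finally, for $n\times n$ matrices and standard rounding, only an expected $O(n^{5/3})$ entries in the limit distribution differ from the integer nearest to their fair share, no matter how unbalanced the matrix is (Theorem 4 in Section 5). For rounding down, a constant fraction of the entries can differ.

## 2 The Worst Case

For a *potential* $\pi\colon V\to\mathbb R$ and an arc $e=(R_i,S_j)$, we write $\nabla\pi_e:=\pi(S_j)-\pi(R_i)$. The vectors in $\mathbb R^E$ whose row and column sums vanish are the *circulations* of $G$. They form a space $\mathcal C$ of dimension $g$.

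The error $y=X-F$ is a circulation. With $\pi(R_i):=-\log(\lambda_i'/\lambda_i)$ and $\pi(S_j):=\log(\mu_j'/\mu_j)$, condition (2) becomes

$$y_e=f_e\bigl(\exp(\nabla\pi_e)-1\bigr)+\eta_e,\qquad -q\le\eta_e\le1-q. \tag{4}$$

**Theorem 1.** *Every integer solution satisfies $|x_e-f_e|\le\max(q,1-q)\cdot g$ for all $e\in E$.*

*Proof.* Let $\bar q:=\max(q,1-q)$. If $\nabla\pi_e=0$, then $|y_e|\le\bar q$. For an arc $d$ with $\nabla\pi_d\neq0$, let $\hat y_d:=\operatorname{sign}(\nabla\pi_d)\,y_d$ be its flow in the direction of increasing potential. By (4), $\hat y_d\ge-\bar q$. It remains to bound $\hat y_e$ from above.

Let $u,v$ be the endpoints of $e$, with $\pi(u)<\pi(v)$. Let $V_1$ be the component of $u$ in the subgraph induced by the vertices of potential at most $\pi(u)$. Let $V_2$ be the component of $v$ in $G-V_1$. Every arc between $V_2$ and its complement has one endpoint in $V_1$, and its endpoint in $V_2$ has the higher potential. Hence the values $\hat y_d$ in this cut sum to zero.

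Both sides of the cut are connected, so the cut has at most $|E|-(N-2)=g+1$ arcs. One of them is $e$, and therefore $\hat y_e\le\bar q g$. $\square$

We will see in Section 4 that this bound is best possible for positive matrices of every size $m,n\ge2$.

## 3 An Electrical Network Model for the Error

A vector of the form $f\nabla\pi=(f_e\nabla\pi_e)_{e\in E}$ is an *electrical flow*. The electrical flows form the orthogonal complement of $\mathcal C$ for the inner product $\langle y,z\rangle=\sum_e y_ez_e/f_e$. Let $M$ be the orthogonal projection onto $\mathcal C$. In matrix terms,

$$(M\eta)_{ij}=\eta_{ij}-f_{ij}(\alpha_i+\beta_j),$$

where $\alpha_i$ and $\beta_j$ are chosen to make all row and column sums zero. By Kirchhoff's formula [10, Chapter 4], $p_e$ is $f_e$ times the effective resistance between the endpoints of $e$. Equivalently, $M_{ee}=1-p_e$.

Let $\Lambda:=\mathcal C\cap\mathbb Z^E$ be the lattice of integer circulations. We normalize the volume in $\mathcal C$ so that $\mathcal C/\Lambda$ has volume 1. For any spanning tree, the coordinates outside the tree identify $\mathcal C$ with $\mathbb R^g$ and $\Lambda$ with $\mathbb Z^g$.

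Let the columns of $B$ be a basis of $\Lambda$. The $g\times g$ minors of $B$ are $\pm1$ on complements of spanning trees and 0 otherwise. Thus the Cauchy–Binet formula gives, for any $\ell\in\mathbb R^E$,

$$\det\bigl(B^{\mathsf T}\operatorname{diag}(\ell)B\bigr)=\sum_T\prod_{e\notin T}\ell_e. \tag{5}$$

We consider the projection of the cube,

$$Z:=M\,[-\tfrac12,\tfrac12]^E .$$

The following description is known [1, 2, 4]. We include a short proof by shortest paths.

**Lemma 1.** *The polytope $Z$ is the Voronoi cell of $\Lambda$. A uniformly distributed point $M\eta$ of $Z$ is obtained as follows. Fix any root vertex, and choose $T$ with probability $w(T)$. For $e\in T$, set $\eta_e=\frac12$ if $e$ points away from the root and $\eta_e=-\frac12$ otherwise. For $e\notin T$, choose the $\eta_e$ independently and uniformly in $[-\frac12,\frac12]$.*

*Proof.* Let $K_T$ be the face of the cube on which the tree coordinates have the stated values. A circulation $y$ lies in $Z$ if and only if some potential satisfies $|y_e+f_e\nabla\pi_e|\le\frac12$ for all $e$.

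Give each arc the length $(\frac12-y_e)/f_e$ in the forward direction and $(\frac12+y_e)/f_e$ in the backward direction. If $y\in Z$, there is no negative cycle, and the distances from the root form a potential as required. Moreover, $y\in MK_T$ if and only if $T$ is a shortest-path tree. So the parallelepipeds $MK_T$ cover $Z$.

Two different simple paths with the same endpoints differ in length by a constant plus $\langle z,y\rangle$, for some nonzero $z\in\mathcal C$. Hence the parallelepipeds overlap only within finitely many hyperplanes.

With $D=\operatorname{diag}(1/f_e)$, we have $M=B(B^{\mathsf T}DB)^{-1}B^{\mathsf T}D$. The volume of $MK_T$ is therefore $\prod_{e\notin T}f_e^{-1}/\det(B^{\mathsf T}DB)$, which is $w(T)$ by (5). This proves the second claim, and it shows that $Z$ has volume 1.

For $y=M\eta\in Z$ and $z\in\Lambda$, we have

$$\langle y,z\rangle=\langle\eta,z\rangle\le\tfrac12\sum_e|z_e|/f_e\le\tfrac12\langle z,z\rangle .$$

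So $Z$ is contained in the Voronoi cell. Both are convex polytopes of volume 1, and hence they coincide. $\square$

Let $\mathbf 1\in\mathbb R^E$ be the all-ones vector. From now on, $Y=(Y_e)_{e\in E}$ denotes a uniformly distributed point of

$$Z_q:=M\,[-q,1-q]^E=Z+(\tfrac12-q)M\mathbf 1 .$$

We call $A$ *generic* if, for some spanning tree $T$, the numbers $1$ and $f_e$ $(e\notin T)$ are linearly independent over the rationals. "Almost every $A$" refers to Lebesgue measure on the positive entries, with $G$, $r$, and $s$ fixed.

**Theorem 2.** *Almost every $A$ is generic. For generic $A$, the empirical distribution of $Y_1,\dots,Y_k$ converges to the distribution of $Y$ as $k\to\infty$, regardless of how ties are resolved. In particular, the average error converges to*

$$\mathbb E\,Y=(\tfrac12-q)\,M\mathbf 1. \tag{6}$$

*For every fixed sequence $k_1<k_2<\cdots$ of positive integers, the same limits hold for $Y_{k_1},Y_{k_2},\dots$, for almost every $A$.*

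*Proof.* By Theorem 1, the sequence $Y_k$ is bounded. Equation (4), with $kf_e$ in place of $f_e$, then shows that $\nabla\pi_e=O(1/k)$, where the constant depends on $F$. Expanding the exponential, we get $Y_k=\eta+kf\nabla\pi+O(1/k)$. We apply $M$ and obtain $Y_k=M\eta+O(1/k)$. So every weak limit of the empirical distributions is supported on $Z_q$.

The image of $Y_k$ in $\mathcal C/\Lambda=\mathbb R^g/\mathbb Z^g$ is $-k\xi$, where $\xi=(f_e)_{e\notin T}$. By two theorems of Weyl [9, Chapter 1], the sequence $k\xi$ is equidistributed modulo 1 in the generic case, and the sequence $k_t\xi$ is equidistributed for almost every $\xi$. In these cases, every weak limit projects to the uniform distribution on $\mathcal C/\Lambda$. By Lemma 1, the translates of $Z_q$ by $\Lambda$ tile $\mathcal C$. The only distribution on $Z_q$ with this projection is thus the uniform one. Formula (6) follows from $Z=-Z$.

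The exceptional vectors $\xi$ form a null set. Now $\xi$ determines $F$, and every $A$ with graph $G$ has the form $a_e=f_e\exp(\nabla\pi_e)$, where $\pi$ vanishes at the root. The map $(\xi,\pi)\mapsto A$ is a smooth map between open sets of the same dimension $|E|$. Hence the exceptional matrices form a null set too. $\square$

The random matrix $Y$ is defined whether $A$ is generic or not, and by Lemma 1 its distribution depends continuously on $F$. Every example below is therefore approximated arbitrarily well by generic matrices with the same row and column sums.

Consider a positive matrix of rank one, where all districts vote alike. Then $f_{ij}=r_is_j/h$. Writing a dot for summation over an index, we have

$$(M\eta)_{ij}=\eta_{ij}-\frac{r_i}{h}\eta_{\cdot j}-\frac{s_j}{h}\eta_{i\cdot}+\frac{r_is_j}{h^2}\eta_{\cdot\cdot},\qquad
\mathbb E\,Y_{ij}=(\tfrac12-q)\Bigl(\frac{mr_i}{h}-1\Bigr)\Bigl(\frac{ns_j}{h}-1\Bigr). \tag{7}$$

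For vectors, rounding down favors the large entries, by (3). Here it works *against* the largest entries, those of large parties in large districts.

## 4 The Error of a Single Entry

A change of $q$ only translates $Y$, so we take $q=\frac12$ for the derivation. The difficulty is that the coordinates of $\eta$ in Lemma 1 are dependent through the tree. We will express the moment generating function of $Y_e$ as a determinant and bound its second logarithmic derivative. Let

$$\Phi(\theta):=\mathbb E\exp(\theta U_0)=\frac{\sinh(\theta/2)}{\theta/2}.$$

**A Determinant Formula.** Fix an arc $e=(R,S)$ and put $p:=p_e$. If $e$ is a bridge, then $Y_e=0$. So assume that $G-e$ is connected.

Let $\varphi$ be the potential with $\varphi(S)=0$ and $\varphi(R)=1$ that is harmonic in $G-e$ at all other vertices. Then $0\le\varphi\le1$, and on $G-e$, the vector $f\nabla\varphi$ is a flow from $S$ to $R$ of some value $\gamma>0$. Kirchhoff's formula says that $p=f_e/(f_e+\gamma)$.

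Define $\delta_e:=1-p$ and $\delta_d:=p\nabla\varphi_d$ for $d\ne e$. Since $f_e(1-p)=p\gamma$, the vector $f\delta$ is a circulation. Hence $\sum_d\delta_dz_d=0$ for every electrical flow $z$. Since $\delta$ is $p\nabla\varphi$ plus the unit vector of $e$, we have $\sum_d\delta_dy_d=y_e$ for every circulation $y$. Therefore

$$(M\eta)_e=\sum_{d\in E}\delta_d\eta_d. \tag{8}$$

We now regard each arc $d$ as a segment of length $1/f_d$, directed from its tail to its head. Integrals are taken with respect to length, and for functions on the segments, a prime denotes the derivative along the segment. A circulation is viewed as a function that is constant on each segment.

Extend $\varphi$ linearly to the segments of $G-e$. Let $\omega:=p\varphi$ on these segments, and let $\omega$ rise linearly from $p$ to $1$ along $e$. Thus $\omega$ changes by $\delta_d$ along each arc $d$, so that $\omega'=f\delta\in\mathcal C$. The function $\omega$ is continuous, except that it drops from 1 to 0 where $e$ enters $S$.

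For $-\frac12\le t\le\frac12$, let $\omega_d(t)=\omega_d(0)+\delta_dt$ be the value of $\omega$ at relative position $t$ on $d$. We apply Lemma 1 with root $S$. For a tree arc $d$, the number $\omega_d(\eta_d)$ is the value of $\omega$ at the end of $d$ that is farther from the root. Each vertex other than $S$ occurs exactly once as such an end. So $\sum_{d\in T}\omega_d(\eta_d)$ does not depend on $T$, and (8) gives

$$Y_e=\text{const}+\sum_{d\notin T}\omega_d(\eta_d).$$

Up to an affine function of $\theta$, it follows that $\log\mathbb E\exp(\theta Y_e)$ equals

$$\log\sum_T\prod_{d\notin T}\int_d\exp(\theta\omega).$$

By (5), this sum is the Gram determinant of the basis $B$ for the inner product $\int yz\exp(\theta\omega)$. Passing to another basis of $\mathcal C$ changes it by a constant factor. We choose $\omega'$ together with a basis $y_1,\dots,y_{g-1}$ of

$$\mathcal C_0:=\{y\in\mathcal C: y_e=0\}.$$

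For $y\in\mathcal C$ and a smooth function $W$ on $\mathbb R$, flow conservation gives

$$\int y\,(W(\omega))'=y_e\bigl(W(1)-W(0)\bigr).$$

Take for $W$ an antiderivative of $\exp(\theta t)$. We find that $\omega'$ is orthogonal to $\mathcal C_0$ for every $\theta$, and that its squared norm is $f_e(1-p)\exp(\theta/2)\Phi(\theta)$. Hence

$$\log\mathbb E\exp(\theta Y_e)=(\text{affine in }\theta)+\log\Phi(\theta)+L(p\theta), \tag{9}$$

where $L(\theta):=\log\det H(\theta)$ and $H_{ij}(\theta):=\int y_iy_j\exp(\theta\varphi)$. If $g=1$, then $L=0$.

**An Integral Inequality.** Fix $\theta$. Let $\rho(t)$ be the probability density on $[0,1]$ that is proportional to $\exp(\theta t)$. Denote its mean by $\bar t$ and its variance by $\sigma^2=(\log\Phi)''(\theta)$. We need two auxiliary functions,

$$P(t):=\int_0^t(\bar t-x)\rho(x)\,dx,\qquad Q(t):=\int_0^t\bigl(P(x)-\sigma^2\rho(x)\bigr)\,dx .$$

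The function $P$ is positive on $(0,1)$ and vanishes at both ends. Integration by parts gives $\int_0^1P=\sigma^2$, so $Q$ also vanishes at both ends.

**Lemma 2.** *$|Q(t)|\le\sigma P(t)$ for $0\le t\le1$.*

*Proof.* First we show that $\sigma<\min(\bar t,1-\bar t)$. For $\theta=0$ this is clear, and by symmetry we may assume $\theta>0$. Then $\bar t>\frac12$, and

$$1-\bar t=\frac1\theta-\frac1{\exp\theta-1},\qquad \sigma^2=\frac1{\theta^2}-\frac{\exp\theta}{(\exp\theta-1)^2},\qquad (1-\bar t)^2-\sigma^2=\frac{\coth(\theta/2)-2/\theta}{\exp\theta-1}>0 .$$

The function $\tau:=P/\rho$ satisfies $\tau'=\bar t-t-\theta\tau$, and hence $\tau'''=-\theta\tau''$. So $\tau''$ does not change sign. We have

$$(\sigma P\pm Q)'=\rho\cdot\bigl[\sigma(\bar t-t)\pm(\tau-\sigma^2)\bigr].$$

The bracket is convex or concave. Its value is $\sigma(\bar t\mp\sigma)>0$ at $t=0$ and $-\sigma(1-\bar t\pm\sigma)<0$ at $t=1$, so it changes sign exactly once. Thus $\sigma P\pm Q$ first increases and then decreases. It vanishes at both ends, and therefore it is nonnegative. $\square$

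For functions on the segments of $G-e$, we use the norm $\|\xi\|^2:=\int\xi^2\rho(\varphi)$. The next lemma says that a circulation stays close to $\mathcal C_0$ when it is multiplied by $\varphi$.

**Lemma 3.** *For every $y\in\mathcal C_0$, the distance from $\varphi y$ to $\mathcal C_0$ is at most $\sigma\|y\|$.*

*Proof.* Let $W$ be a continuous function on $G-e$ that is smooth on each segment. Flow conservation gives

$$\int zW'=0\quad\text{for } z\in\mathcal C_0,\qquad\qquad \int\varphi'W'=\gamma\bigl(W(R)-W(S)\bigr). \tag{10}$$

We write $\rho,P,Q$ for $\rho(\varphi),P(\varphi),Q(\varphi)$.

Let $\xi=\varphi y-z$ be orthogonal to $\mathcal C_0$, with $z\in\mathcal C_0$. Then $\rho\xi$ has integral zero around every cycle. So $\rho\xi=-u'$ for a continuous function $u$ with $u(S)=0$. Both $\varphi\rho\varphi'$ and $\rho\varphi'$ are derivatives of functions of $\varphi$. The first equation of (10) therefore gives $\int\varphi'u'=0$, and the second gives $u(R)=0$. Moreover,

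$$\|\xi\|^2=\int\frac{u'^2}{\rho}\qquad\text{and}\qquad\|\xi\|^2=\int\rho\,\xi\varphi y=-\int u'\varphi y=\int u\varphi'y .$$

It follows that

$$\sigma^2\|y\|^2-\|\xi\|^2=\int\Bigl(\frac{u'^2}{\rho}-2u\varphi'y+\sigma^2\rho y^2\Bigr). \tag{11}$$

We show that the right side is nonnegative, using only (10) and $u(R)=u(S)=0$. We may assume $0<\varphi<1$: otherwise, keep $u$ and $y$ fixed, replace $\varphi$ by $\varepsilon+(1-2\varepsilon)\varphi$, and let $\varepsilon\to0$. This replacement changes only the constant $\gamma$ in (10).

As in Jacobi's treatment of the second variation, we divide $u$ by a positive function. Set $\chi:=u/P$ and $\zeta:=y-\varphi'\chi$. Along each segment,

$$P'=(\bar t-\varphi)\rho\varphi',\qquad Q'=(P-\sigma^2\rho)\varphi',\qquad u'=P\chi'+(\bar t-\varphi)\rho\varphi'\chi .$$

Expanding both sides with these rules verifies the identity

$$\frac{u'^2}{\rho}-2u\varphi'y+\sigma^2\rho y^2
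=\Bigl[\frac{P^2}{\rho}\chi'^2+2Q\chi'\zeta+\sigma^2\rho\,\zeta^2\Bigr]
+\varphi'\Bigl(\bigl((\bar t-\varphi)P+Q\bigr)\chi^2\Bigr)'-2y\,(Q\chi)'.$$

The last two terms have integral zero by (10), because $\chi(R)=\chi(S)=0$. The bracket is a quadratic form in $\chi'$ and $\zeta$ with determinant $\sigma^2P^2-Q^2$. By Lemma 2, it is nonnegative. $\square$

We return to (9). Differentiation with respect to $\theta$ gives

$$L''=\operatorname{tr}(H^{-1}H'')-\operatorname{tr}\bigl((H^{-1}H')^2\bigr).$$

This expression does not depend on the basis of $\mathcal C_0$. For the given $\theta$, we choose the $y_i$ orthonormal with respect to $\|\cdot\|$. Then, by Lemma 3,

$$L''(\theta)=\sum_i\|\varphi y_i\|^2-\sum_{i,j}\Bigl(\int\varphi y_iy_j\,\rho(\varphi)\Bigr)^2=\sum_i\operatorname{dist}(\varphi y_i,\mathcal C_0)^2\le(g-1)(\log\Phi)''(\theta).$$

So the second derivative of (9) is everywhere at most that of $\log\Phi(\theta)+(g-1)\log\Phi(p\theta)$. Both functions vanish at $\theta=0$, together with their first derivatives. We integrate twice, and for the tail estimate we use $\Phi(\theta)\le\exp(\theta^2/24)$ and Markov's inequality. This yields:

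**Theorem 3.** *For every $q$, every arc $e$, and all real $\theta$, the limit distribution satisfies*

$$\mathbb E\exp\bigl(\theta(Y_e-\mathbb EY_e)\bigr)\;\le\;\Phi(\theta)\,\Phi(p_e\theta)^{g-1}.$$

*In particular, for $t\ge0$,*

$$\operatorname{Var}Y_e\le\frac{1+(g-1)p_e^2}{12}\qquad\text{and}\qquad \Pr\bigl(|Y_e-\mathbb EY_e|\ge t\bigr)\le2\exp\Bigl(-\frac{6t^2}{1+(g-1)p_e^2}\Bigr).\qquad\square$$

**Sharpness.** Let $m,n\ge2$ and $e=(R_1,S_1)$. Set $f_{11}=c$, give the other entries of the first row and column a large value $t$, and set the remaining $g=(m-1)(n-1)$ *inner* entries to 1. (For rational $c$ and $t$, a common factor makes the sums integral without changing $Y$.)

As $t\to\infty$, the potential $\varphi$ tends to 1 on $R_1,S_2,\dots,S_n$ and to 0 elsewhere. So $p_e$ tends to $p=c/(c+g)$, which can be placed arbitrarily close to any number in $[0,1]$. The coefficients in (8) tend to $1-p$ on $e$, to $p$ on the inner arcs, and to 0 on the heavy arcs. With probability tending to 1, the tree consists of the heavy arcs and one more arc. For $q=\frac12$, there are two cases in the limit.

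- With probability $p$, this arc is $e$. Then $\eta_e=-\frac12$, and $Y_e$ is distributed as $\bigl(pU_0-\frac{1-p}2\bigr)+p(U_1+\dots+U_{g-1})$.
- Otherwise it is an inner arc $d$. Then $\eta_d=\frac12$, and $Y_e$ is distributed as $\bigl((1-p)U_0+\frac p2\bigr)+p(U_1+\dots+U_{g-1})$.

The first terms are uniform in $[-\frac12,p-\frac12]$ and $[p-\frac12,\frac12]$, respectively. Together, the two cases give the distribution of $U_0+p(U_1+\dots+U_{g-1})$. Hence the bounds on the moment generating function and on the variance are attained in the limit.

For general $q$, the mean tends to $(\frac12-q)(1+(g-1)p)$. As $p\to1$, the range of $Y_e$ approaches $[-qg,(1-q)g]$. By Theorem 2, the bound of Theorem 1 is therefore best possible as well.

**The Total Error.** The numbers $p_e$ sum to $N-1$, so only few entries can have a large variance. For $m=n$ and standard rounding, Theorem 3 gives

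$$\mathbb E\sum_e|Y_e|\le\sum_e\frac{1+(n-1)p_e}{\sqrt{12}}\le\frac{n^2+(n-1)(2n-1)}{\sqrt{12}}<0.87\,n^2 .$$

For rounding down, the expected total can be of order $n^3$. Let $n$ be even, and take a path with $n$ vertices. Attach the $n/2$ remaining rows to its column end and the $n/2$ remaining columns to its row end. Let $f_e=t$ on this tree and $f_e=1$ on all other entries. The electrical flow $\mathbf 1-M\mathbf 1$ has all row and column sums equal to $n$, and it concentrates on the tree as $t\to\infty$. By (6), each arc of the path then has a bias of absolute value $n^2/4-O(n)$.

## 5 Counting the Exceptional Entries

Let $m=n$, so that $N=2n$. We call an entry *exceptional* if its error exceeds $\frac12$ in absolute value, that is, if it is not an integer nearest to its fair share. Theorem 3 would still allow a constant fraction of exceptional entries. To exclude this for standard rounding, we use that $G$ has no parallel arcs.

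For $z\in\mathbb R^E$, let $\nu(z):=\sum_e\min(1,|z_e|)$. This function is subadditive. The *supply* of $z$ at a vertex is its net outflow, and $\Delta(z)$ denotes the sum of the absolute values of all supplies.

**Lemma 4.** *Every electrical flow $z=f\nabla\pi$ satisfies $\nu(z)\le2N\sqrt{\Delta(z)}$.*

*Proof.* Write $\Delta=\Delta(z)$. Number the vertices by increasing potential, and let the *span* of an arc be the absolute difference between the numbers of its endpoints. Each cut between an initial and a final part of this order is crossed by flow in one direction only, and the total amount is at most $\Delta$. Hence $\sum_e|z_e|\operatorname{span}(e)\le N\Delta$.

At most $N\sqrt\Delta$ arcs have span at most $\sqrt\Delta$. The values $|z_e|$ on the other arcs sum to at most $N\sqrt\Delta$. $\square$

For random supplies we can do better, by first collecting them at a few terminals, where much of them cancels. The device of shortening random walks by random terminals is borrowed from [5].

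**Lemma 5.** *Let $\eta\in\mathbb R^E$ have independent coordinates with mean 0 and variance at most 1. Then $\mathbb E\,\nu(\eta-M\eta)=O(N^{5/3})$, with an absolute constant.*

*Proof.* The electrical flow $z=\eta-M\eta$ has the same supplies $b(v)$ as $\eta$. For every $\psi\colon V\to\mathbb R$, we have $\sum_v\psi(v)b(v)=-\sum_e\nabla\psi_e\,\eta_e$. All degrees are at most $n$, and so

$$\mathbb E\,\Bigl|\sum_v\psi(v)b(v)\Bigr|\le\Bigl(\sum_e(\nabla\psi_e)^2\Bigr)^{1/2}\le\Bigl(N\sum_v\psi(v)^2\Bigr)^{1/2}. \tag{12}$$

Fix a nonempty set $V_0\subseteq V$ of terminals. Let $i^v$ be the unit electrical flow from $v$ to $V_0$ in which all terminals have the same potential. Let $\tau_x(v)\ge0$ be the amount that ends at $x\in V_0$, so that $\sum_x\tau_x(v)=1$. For $v\in V_0$, we set $i^v=0$ and $\tau_v(v)=1$. We split $z=z^{(1)}+z^{(2)}$, where $z^{(1)}:=\sum_vb(v)\,i^v$.

The flow $z^{(2)}$ is electrical. Its supply is $\sum_v\tau_x(v)b(v)$ at a terminal $x$ and 0 elsewhere. By (12) and the Cauchy–Schwarz inequality,

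$$\mathbb E\,\Delta(z^{(2)})\le\sum_{x\in V_0}\Bigl(N\sum_v\tau_x(v)\Bigr)^{1/2}\le N|V_0|^{1/2}.$$

Lemma 4 and Jensen's inequality give $\mathbb E\,\nu(z^{(2)})\le2N^{3/2}|V_0|^{1/4}$.

For $z^{(1)}$, contract $V_0$ to one vertex and consider the weighted random spanning tree of the contracted graph. We use two classical facts [10, Chapter 4]. By Kirchhoff's theorem, $i^v$ is the expected signed incidence vector of the tree path from $v$ to $V_0$. By Wilson's theorem, this path is distributed as the loop erasure of the random walk from $v$, with transition probabilities proportional to the $f_e$, stopped at $V_0$.

Let $\tilde p_e$ be the probability that $e$ is in this tree, and let $\ell(v)$ be the expected number of arcs of the path. Then $|i^v_e|\le\tilde p_e$, $\sum_e\tilde p_e\le N$, and $\sum_e|i_e^v|\le\ell(v)$. By (12) and the Cauchy–Schwarz inequality,

$$\mathbb E\,\nu(z^{(1)})\le\sum_e\Bigl(N\tilde p_e\sum_v|i^v_e|\Bigr)^{1/2}\le N\Bigl(\sum_v\ell(v)\Bigr)^{1/2}.$$

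These bounds hold for every $V_0$. Now let $V_0$ contain one fixed vertex, and each other vertex independently with probability $\kappa$. The length of the loop-erased walk is at most the number of distinct vertices that the walk visits before it reaches $V_0$. Each newly visited vertex is a terminal with conditional probability at least $\kappa$. So the average of $\ell(v)$ over $V_0$ is at most $1/\kappa$. Averaging both bounds, we obtain

$$\mathbb E\,\nu(z)\le N^{3/2}\kappa^{-1/2}+2N^{3/2}(1+\kappa N)^{1/4}.$$

The choice $\kappa=N^{-1/3}$ proves the lemma. $\square$

Let $q=\frac12$. Take $Y=M\eta$ as in Lemma 1, and put $z:=\eta-Y$. Given $T$, the part of $\eta$ outside the tree satisfies the assumption of Lemma 5. The part on the tree has $\Delta\le N-1$, and Lemma 4 applies to the electrical flow with its supplies. Together, they give $\mathbb E\,\nu(z)=O(N^{5/3})$.

Consider an arc $e\notin T$. Since $M_{ee}=1-p_e$, we have $Y_e=(1-p_e)\eta_e-\hat z_e$, where $\hat z_e:=z_e-p_e\eta_e$ depends only on the other coordinates of $\eta$. The entry can be exceptional only if $|\eta_e|>\frac12-|\hat z_e|$. Given $T$ and the other coordinates, this event has probability

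$$\min(1,2|\hat z_e|)\le2\min(1,|z_e|)+p_e .$$

We sum over these arcs and add the $N-1$ tree arcs. The expected number of exceptional entries is then at most $2\,\mathbb E\,\nu(z)+2(N-1)$. This proves:

**Theorem 4.** *For $n\times n$ matrices and standard rounding, the expected number of exceptional entries in the limit distribution is $O(n^{5/3})$, with a constant that does not depend on $A$, $r$, or $s$.* $\square$

Each $Y_e$ is either identically zero or has a density. For generic $A$, this expectation is therefore the long-run average number of exceptional entries of $X_k$.

The theorem fails for rounding down. Let $\bar Y_e\in[-\frac12,\frac12)$ be $Y_e$ reduced modulo 1. Since $Z_q$ tiles $\mathcal C$, the $\bar Y_e$ outside any fixed spanning tree are independent and uniform. Take a positive matrix of rank one with $n$ even, in which every $r_i/h$ and $s_j/h$ is $\frac1{2n}$ or $\frac3{2n}$. For $q=1$, equation (7) gives $|\mathbb E\,Y_e|=\frac18$ and $|Y_e|\le\frac{25}4$. The integer $Y_e-\bar Y_e$ thus has mean $\pm\frac18$ and absolute value at most 6. So every entry is exceptional with probability at least $\frac1{48}$.

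For standard rounding, the exponent cannot be lowered below $3/2$. If $F$ is constant, then $|Y_e|\le2$ by (7). In each row, $n-1$ of the $\bar Y_e$ are independent and uniform, so the row sum of $\bar Y$ has expected absolute value $\Omega(\sqrt n)$. The row sum of $Y$ is zero. Hence each row contains $\Omega(\sqrt n)$ exceptional entries on average.

We have not closed the gap between the exponents $3/2$ and $5/3$. Also, Theorems 2–4 concern the limit $k\to\infty$ for a fixed matrix, and only Theorem 1 applies to every individual house size. A rate of convergence would depend on the Diophantine properties of $F$ and on its smallest positive entry.
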